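# Recency-Based Spectrum Sensing at Every Horizon: The Critical Exploration Bonus and the Additive Cost of Channel Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study sensing policies that return to a frequency band according to how long it has been left unsensed. Oksanen and Koivunen gave an asymptotic analysis of such policies for independent and Gilbert-Elliott rewards. We give bounds on the expected weak regret that hold at every horizon $n$. For $K$ bands with independent rewards and the bonus $\sqrt{c\ln(n/\tau)}$, the value $c=2$ is critical. For $c\ge2$ the regret is uniformly logarithmic and has the minimax order $\sqrt{Kn}$. For $c<2$ it can grow polynomially, with worst-case exponent exactly $1-c/2$. For Markovian rewards, no bonus makes the regret of the original policy logarithmic on all channels. We therefore propose a deterministic policy that needs no knowledge of the dynamics or the horizon. Its regret is at most the order $\sum_k\Delta_k^{-1}\ln n$ of independent rewards plus a horizon-free term $\tilde O(\Gamma/\Delta)$, where $\Gamma$ is the channel memory and $\Delta$ is the smallest gap. This additive term is optimal up to one logarithmic factor, and the policy also retains the Lai-Robbins constant.

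*Index Terms*—Cognitive radio, restless multi-armed bandit, recency-based exploration, finite-time regret, Hardy's inequality

## I. INTRODUCTION

A cognitive radio may transmit only in spectrum that it has found idle, and it can often examine only one frequency band at a time. It must learn which band offers the highest mean data rate while spending few time slots on the others. Since the bands evolve whether or not they are sensed, this is a restless multi-armed bandit problem. The usual performance measure is the weak regret, which charges each sensing by the amount that the mean rate of the chosen band falls short of the best one.

Oksanen and Koivunen [1], extending [2], proposed a particularly simple policy. The index of a band at time $n$ is its sample mean plus a bonus $g(n/\tau)$, where $\tau$ is the time it was last sensed. Their Theorems 1 and 2 state that the expected weak regret is asymptotically logarithmic for every concave, strictly increasing, unbounded $g$ with $g(1)=0$. On the basis of simulations, they suggest that it is also uniformly logarithmic.

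The argument in [1] uses the strong law of large numbers. It describes almost every sample path after a random time, but it does not control that time. We show that this time can dominate the expectation. This raises two questions. Which bonuses give logarithmic regret in expectation? And at a given horizon, how much must a radio pay for channel memory that it does not know?

### A. Contributions and structure of the paper

- For independent rewards and $g(x)=\sqrt{c\ln x}$ with $c\ge2$, we prove the uniform bound suggested in [1]. We also prove minimax order optimality and find the exact leading constant (Theorem 1).
- For restless bands, we give a policy without prior knowledge whose finite-time regret depends on the memory only through an additive, horizon-free term (Theorem 2). The bands may be hidden Markov and mutually dependent. A lower bound matches the additive term up to one logarithm (Theorem 3).
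- We find the exact worst-case regret exponent for $c<2$ (Theorem 4), and show that the Markovian policy of [1] can have nearly linear expected regret for every bonus (Theorem 5). Thus the statements of [1] do not hold in expectation in their full generality.

Section II reviews related work and Section III states the model. Section IV presents the policies and their guarantees, and Section V treats the choice of bonus. Section VI concludes. Theorems 1 and 2 are proved in the appendices.

## II. RELATED WORK

For independent rewards, Lai and Robbins [3] established the asymptotic lower bound, which KL-UCB [4] attains for Bernoulli rewards. The minimax order $\sqrt{Kn}$ is attained in [5]. Bounds of the form (5) below are due to Lattimore, with a known horizon in [6] and with an extra $\ln\ln n$ term in the horizon-free version [7]. Sampling in inverse proportion to a squared estimated gap occurs in the randomized policies of [8] and [9]. The rates in Theorem 1 are therefore familiar. What is new is that the recency index attains them, and the exact range of $c$ for which it does.

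For restless Markovian rewards, the policies RCA [10], DSEE [11], CEE [12] and ASR [13] have logarithmic weak regret when bounds on the dynamics are known. Their coefficients of $\ln n$ depend on those bounds, and the variants without prior knowledge are only near-logarithmic. The policy of [14] takes the sum of the mixing coefficients as an input.

The closest work to Theorem 2 is that of Zadorozhnyi, Blanchard and Carpentier [15]. We share their dependence condition and their use of fresh, evenly spaced samples in each epoch. Their policy needs the horizon and the mixing rate. Under fast mixing, a mixing constant multiplies their logarithmic term. Under slow polynomial mixing, which we do not treat, they obtain an additive term that grows with the horizon. Theorem 2 needs neither input, and its memory term does not grow with the horizon.

Hira et al. [16] show that rarely switching policies without prior knowledge have superlogarithmic regret, in a model where playing an arm may change its dynamics. Here sensing does not affect the bands, and our policy is not rarely switching. Stronger benchmarks than the best single band are studied in [17] and [18].

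## III. PROBLEM FORMULATION

### A. System model

There are $K\ge2$ bands. Band $k$ offers a reward $x_k(n)\in[0,1]$ in slot $n$, unaffected by sensing. In each slot the radio senses one band and observes its reward.

In the *independent model*, the sequences $x_k(\cdot)$ are mutually independent and i.i.d. with means $\mu_k$.

In the *restless model*, the rewards are adapted to a filtration $(\mathcal F_n)_{n\ge0}$. For some nonincreasing $\varphi$ and all $k$, $n\ge0$ and $j\ge1$,

$$\big|\mathrm E[x_k(n+j)\mid\mathcal F_n]-\mu_k\big|\le\varphi(j),\qquad \Gamma:=\sum_{j\ge1}\varphi(j)<\infty. \tag{1}$$

We call $\Gamma$ the *memory*. The radio does not know it.

### B. Objective

Let $k^*$ be a best band, $\mu^*=\mu_{k^*}$ and $\Delta_k=\mu^*-\mu_k$. Let $M_k(n)$ be the number of sensings of band $k$ up to time $n$. As in [1], the expected weak regret is

$$\mathrm E[R(n)]=\sum_k\Delta_k\,\mathrm E[M_k(n)]. \tag{2}$$

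We write $\Delta$ for the smallest positive gap and put $H(a)=\sum_{k=1}^K(\Delta_k+a)^{-2}$. The Bernoulli Kullback-Leibler divergence is $d(\cdot\|\cdot)$. The letter $C$ denotes an absolute constant that may change from line to line.

### C. Discussion on the system model

Independent rewards have $\Gamma=0$. Independent Gilbert-Elliott bands satisfy (1) with $\Gamma=\rho/(1-\rho)$, where $\rho<1$ is the largest value of $|1-P_{01}-P_{10}|$ over the bands. More generally, (1) holds whenever the rewards are emitted by a finite, irreducible, aperiodic Markov chain. That chain may be hidden, shared among the bands, and started in any state. For dependent rewards, (2) measures the loss in mean rates, which need not equal the loss in realized rewards.

## IV. THE POLICIES

### A. Policy for i.i.d. rewards

The policy of [1] first senses each band once. In each later slot $n$ it senses a band with the largest index

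$$I_k(n)=\bar x_k(n)+\sqrt{c\ln\big(n/\tau_k(n)\big)}. \tag{3}$$

Here $\bar x_k(n)$ is the sample mean of band $k$, and $\tau_k(n)$ is its last sensing time before $n$.

**Theorem 1.** *In the independent model with $c\ge2$, policy (3) satisfies, for all $n$,*

$$\mathrm E[R(n)]\le Cc\sqrt{Kn}. \tag{4}$$

*If the best band is unique, then also, for all $n$,*

$$\mathrm E[R(n)]\le Cc\sum_{k\ne k^*}\frac1{\Delta_k}\ln\Big(e+\frac n{H(\Delta_k)}\Big). \tag{5}$$

*Moreover, $\mathrm E[M_k(n)]/\ln n\to c/\Delta_k^2$ whenever $\Delta_k>0$.*

*Proof:* See Appendix A. ∎

### B. Markovian and other restless rewards

For restless bands we give each band a revisit period, and sense it whenever that period has elapsed. The periods are recomputed from the latest observations only.

The policy runs in rounds. A round with label $r$ has length $T=2^r$ and real budgets $N_k\ge1$ with $\sum_kN_k=T/2$. The first label is $r_0=\lceil\log_2 4K\rceil$, with equal budgets. Put $m=m(r)=\lceil\frac12\ln r\rceil$. The label $r_0$ is a *checkpoint*, and the checkpoint after a checkpoint $r$ is $r+m+1$. Define

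$$F(z)=\begin{cases}64^2(1-z)^{-2},&z\le0,\\ 64^2e^{z^2/20},&z>0.\end{cases} \tag{6}$$

The policy repeats three steps.

1. **Sense for one round.** Let $p_k$ be the power of two with $N_k\le T/p_k<2N_k$. Sense band $k$ in a residue class of slots modulo $p_k$, and let $y_k$ be the mean of these $T/p_k$ rewards. Share the remaining slots in advance, giving band $k$ at most $T/p_k$ of them.

2. **Test.** This step is run only if $r$ is a checkpoint, $T\ge Km^2$, and some band $b$ has $N_b>T/4$. Put $q=y_b-1/m$ and $\beta=\ln(100m^22^m)$. Use frames $0,1,\dots,m^2$, each of $L=\lfloor T/m^2\rfloor$ slots. In every frame $i\ge1$, give slot $k$ to band $k$ if $k\ne b$ and $k$ has not been dismissed. All other slots go to $b$. Dismiss $k$ as soon as the mean $z$ of its first $i$ test observations satisfies $z<q$ and $i\,d(z\|q)\ge\beta$.

3. **Jump or update.** If a test has just dismissed every $k\ne b$, *jump* to label $r+m$. Keep $N_k$ for $k\ne b$ and give the rest of the new budget to $b$. Otherwise *update* to label $r+1$ with budgets

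$$N_k'=1+N_kF\big(\sqrt{N_k}\,(y_k-\lambda)\big),\qquad\text{where }\lambda\text{ solves }\sum_kN_k'=T. \tag{7}$$

Since $\sum_k1/p_k<1$, disjoint residue classes can be assigned in order of increasing period. At most half of the slots then remain, so Step 1 is feasible. It senses band $k$ between $N_k$ and $4N_k$ times. The level $\lambda$ exists and is unique, because the sum in (7) decreases continuously and strictly from $\infty$ to $K$. Step 2 follows the identify-then-verify idea of [19].

**Theorem 2.** *Assume (1) and that the best band is unique. For every $n\ge2$, the policy above satisfies*

$$\mathrm E[R(n)]\le C\sum_{k\ne k^*}\frac{\ln n}{\Delta_k}+C\,\frac{\Gamma\ln K}{\Delta}\ln\Big(e+\frac{\Gamma\ln K}{\Delta^2}\Big). \tag{8}$$

*The same policy satisfies*

$$\limsup_{n\to\infty}\frac{\mathrm E[R(n)]}{\ln n}\le\sum_{k\ne k^*}\frac{\Delta_k}{d(\mu_k\|\mu^*)}. \tag{9}$$

*Proof:* See Appendix B. ∎

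The right side of (9) is the lower bound of [3] for independent Bernoulli rewards, so no smaller constant depending only on the means is possible. The second term of (8) is also necessary, apart from its last logarithm.

**Theorem 3.** *Let $K\ge2$, $\Gamma>0$ and $0<\Delta\le1/10$. For every policy and every $n$, there are independent Gilbert-Elliott bands satisfying (1) with this $\Gamma$, and with $\Delta_k=\Delta$ for all $k\ne k^*$, such that*

$$\mathrm E[R(n)]\ge\min\Big\{\frac{n\Delta}4,\ \frac{\Gamma\ln K}{192\Delta}\Big\}.$$

*Proof:* Each band starts with a Bernoulli reward. In each slot it redraws the reward from the same law with probability $\alpha=1/(1+\Gamma)$, and otherwise keeps it. Then (1) holds with $\varphi(j)=(1-\alpha)^j$. Under $\mathrm P_0$ all means are $1/2$. Under $\mathrm P_k$ the mean of band $k$ is raised to $1/2+\Delta$.

Reveal all rewards and redraw times before slot $t$. For these data, the divergence of $\mathrm P_k$ from $\mathrm P_0$ is at most $4\Delta^2(1+\alpha(t-1))$. Let $p$ be the average over $k$ of the $\mathrm P_k$-probability of sensing band $k$ in slot $t$. Data processing and convexity, as in Fano's method [20], give

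$$d(p\|1/K)\le4\Delta^2(1+\alpha(t-1)).$$

If $t-1\le\ln K/(48\alpha\Delta^2)$, the right side is less than $\frac16\ln K\le d(\frac34\|1/K)$. Hence $p<3/4$, and each such slot costs at least $\Delta/4$ on average over $k$. ∎

### C. Intuition on the bounds

Suppose that the best band is underestimated by $\delta_j$ after $j$ sensings. Under (3), its next sensing is postponed by a factor of about $e^{\delta_j^2/c}$. Its recovery therefore takes time about $\exp(\sum_j\delta_j^2/c)$.

The $\delta_j$ are running averages of individual deviations $\xi_j$, and a profile of deviations has probability about $\exp(-2\sum_j\xi_j^2)$. Hardy's inequality [21] gives $\sum_j\delta_j^2\le4\sum_j\xi_j^2$, and the constant 4 is sharp. Probability offsets delay exactly when $4/c\le2$.

With memory, a long run of poor rewards is much more likely, and a sample mean retains it for a long time. The policy of Section IV-B discards old samples. For a band well below the level, (7) gives $y_k+\text{const}\cdot\sqrt{p_k/T}\approx\lambda$, which is the balance that (3) maintains. The squared error of $y_k$ is of order $1/N_k+\Gamma/T$. Its memory part disappears as time passes, without further sensings of poor bands.

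## V. CONSTRUCTING THE EXPLORATION BONUS

### A. Independent rewards

The choice in [1] is $c=2$ for bounded rewards and $c=1/2$ for Bernoulli rewards. The first turns out to be the smallest safe value. The second allows regret exponents arbitrarily close to $3/4$.

**Theorem 4.** *Let $0<c<2$. Policy (3) has $\mathrm E[R(n)]=O(n^{1-c/2})$ on every instance of the independent model. For every $\eta<1-c/2$, there are two Bernoulli bands on which $\mathrm E[R(n)]\ge n^\eta$ for all large $n$.*

*Proof:* The upper bound is proved at the end of Appendix A. For the lower bound, take $\mu_1=1/2$ and $\mu_2=1/2-\Delta$. For $0<\epsilon<1$ put $f(u)=\max(u,\epsilon)^{-1/2}$ and $\bar f(u)=u^{-1}\int_0^uf$. Since $\bar f(u)=2u^{-1/2}-\sqrt\epsilon/u$ for $u\ge\epsilon$,

$$\int_0^1f^2=\ln(1/\epsilon)+1,\qquad\int_0^1\bar f^2=4\ln(1/\epsilon)+O(1).$$

For $0<h<\sqrt\epsilon/2$ define

$$\kappa=\int_0^1d\big(\tfrac12-hf\,\big\|\,\tfrac12\big),\qquad b=\frac1c\int_\Delta^1(h\bar f-3\Delta)_+^2.$$

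Letting $\Delta\to0$, then $h\to0$, and then $\epsilon\to0$ gives $\kappa/b\to c/2$. Fix these parameters so that $1-\kappa/b>\eta$.

Let $t_j$ be the $j$th sensing time of band 1, and let $1/2-\delta_j$ be the mean of its first $j$ rewards. Let $A_J$ be the event that $\delta_j\ge h\bar f(j/J)-\Delta$ for all $\Delta J\le j\le J$.

Consider the product law $\mathrm Q$ under which the $j$th reward has mean $1/2-hf(j/J)$, for $j\le J$. Hoeffding's inequality and a union bound give $\mathrm Q(A_J)\to1$. The divergence of $\mathrm Q$ from the true law is $J\kappa+O(1)$. By data processing, $\mathrm Q(A_J)\ln(1/\mathrm P(A_J))\le J\kappa+O(1)$, so $\mathrm P(A_J)\ge e^{-J\kappa-o(J)}$.

A random walk with positive drift stays nonnegative with positive probability. Hence, independently and with fixed positive probability, all sample means of band 2 are at least $1/2-2\Delta$. On this event $\ln(t_{j+1}/t_j)\ge(\delta_j-2\Delta)_+^2/c$. If $A_J$ also occurs, then $\ln t_{J+1}\ge Jb-O(1)$.

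Choose $J=b^{-1}\ln n+O(1)$ so that this forces $t_{J+1}>n$. Then $\mathrm E[R(n)]\ge\Delta(n-J)\,n^{-\kappa/b-o(1)}$. ∎

### B. Gilbert-Elliott rewards

The Markovian policy of [1] senses the chosen band for one regenerative cycle, that is, until the first observed state recurs. It then recomputes the indices $\bar x_k+g(n/\tau_k)$. The last observation before a change of band is omitted from the sample mean.

**Theorem 5.** *Let $g$ be continuous, strictly increasing and unbounded, with $g(1)=0$. For every $\eta<1$, there are two independent ergodic Gilbert-Elliott bands on which this policy has $\limsup_n n^{-\eta}\mathrm E[R(n)]=\infty$.*

*Proof:* Use the redraw chains from the proof of Theorem 3, with means $2/3$ and $1/2$ and a small $\alpha$. For large $J$, consider three events.

1. Band 1 yields 0 in slots $1,\dots,2J$. Band 2 yields 0 in the first $J$ slots and 1 in the next $J$.
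2. For every $u\ge1$, the rewards of band 2 in slots $2J+1,\dots,2J+u$ sum to at least $u/10$.
3. The first $J'=\lfloor J/800\rfloor$ cycles on band 1 that end after slot $2J$ occupy at most $J/100$ slots.

Event 1 has probability at least a constant times $(1-\alpha)^{4J}$. Given event 1, event 2 has a positive probability that does not depend on $J$. Given event 1 and the whole path of band 2, each cycle in event 3 occupies at most 4 slots in expectation, because the mean return times are at most 3. By Markov's inequality, event 3 has conditional probability at least $1/2$.

Suppose that all three events occur. In the first $J$ slots the bands alternate in visits of two slots, so band 1 records at least $J/5$ zeros. In the next $J$ slots band 1 never receives two consecutive cycles, so band 2 records at least $J/5$ ones. At every decision time $2J+u$ until the $J'$ cycles are complete,

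$$\bar x_1\le\frac{J/100}{J/5}=0.05,\qquad\bar x_2\ge\frac{J/5+u/10-3J/100}{2J+u}\ge0.085.$$

The ending times of these cycles therefore grow at least by the factor $\rho=g^{-1}(0.03)>1$. Up to time $n=\lfloor\rho^{J'-1}\rfloor$, band 1 is sensed at most $3J$ times. Thus $\mathrm E[R(n)]$ is at least a constant times $n^{1-\kappa}$, where $\kappa=-3200\ln(1-\alpha)/\ln\rho$. Finally, $\kappa\to0$ as $\alpha\to0$. ∎

## VI. CONCLUSIONS

For independent rewards, the recency index (3) has logarithmic expected weak regret on all instances exactly when $c\ge2$. In that range it is uniformly logarithmic and minimax optimal in order. For restless rewards, revisit periods computed from fresh observations reduce the cost of unknown memory to an additive term of nearly optimal size.

We have not optimized the constants. Those in (6) were chosen for the proof, and we make no claim about their empirical performance. It remains open whether the last logarithm in (8) can be removed.

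## APPENDIX A
## PROOF OF THEOREM 1

Realize the rewards collected from the bands as $K$ independent i.i.d. sequences. Let $\bar x_{k,j}$ be the mean of the first $j$ terms for band $k$. Fix a band $h$, let $t_j$ be its $j$th sensing time, and put $\delta_j=\mu^*-\bar x_{h,j}$.

Let $D(a)$ count the pairs $(k,j)$ with $k\ne h$ and $\bar x_{k,j}>\mu_k+(\Delta_k+a)/2$. This count is independent of the sequence of band $h$. Hoeffding's inequality gives $\mathrm E[D(a)]\le2H(a)$.

**Lemma 1.** *For $c>0$, $1\le i<i'$ and $0<a\le1$, put $B=i'+D(a)+4(1+c)H(a)$. Then*

$$t_{i'}\le(t_i+3B)\exp\Big\{\frac1c\sum_{j=i}^{i'-1}(\delta_j+a)^2\Big\}.$$

*Proof:* Let $s=\max(t_i,\lceil B\rceil)$, which exceeds $K$. Give each slot $t\in(s,t_{i'}]$ the weight $\ln\frac t{t-1}\le\frac1{t-1}$.

A slot $t\in(t_j,t_{j+1}]$ with $I_h(t)<\mu^*+a$ satisfies $\ln(t/t_j)<(\delta_j+a)^2/c$. Such slots therefore have total weight at most $(\delta_j+a)^2/c$.

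In every other slot, the sensed band $k$ has index at least $\mu^*+a$. At most $i'+D(a)$ of these slots have $k=h$ or use a sample mean counted by $D(a)$. Each of them has weight at most $1/s$.

In the rest, $\ln(t/\tau_k(t))\ge\beta_k:=(\Delta_k+a)^2/(4c)$. For each $k$, their weights are bounded by a geometric series with sum at most

$$\frac{1+1/\beta_k}s\le\frac{4(1+c)}{s(\Delta_k+a)^2}.$$

Adding the weights shows that $t_{i'}$ is finite and that $\ln(t_{i'}/s)\le B/s+\sum_j(\delta_j+a)^2/c$. Finally, $se^{B/s}\le s+2B\le t_i+3B$. ∎

Now take $h=k^*$. The next lemma is an exponential form of Hardy's inequality. Its remainder $\theta_j$ is what allows us to include $c=2$.

**Lemma 2.** *For $1\le i\le J$ and $\theta_j=(j/J)^{1/10}/121$,*

$$\mathrm E\exp\Big\{\frac12\sum_{j=i}^{J-1}(1+\theta_j)\delta_j^2+0.9J\delta_J^2\Big\}\le C(J/i)^{1/4}.$$

*Proof:* Put $S_j=j\delta_j$. As in [22], write $e^{v^2/u}=\mathrm Ee^{\sqrt{2/u}\,v\xi}$ with $\xi$ standard normal, and apply Hoeffding's lemma. For $u>1/2$ this gives

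$$\mathrm E\big[e^{S_{j+1}^2/u}\mid S_1,\dots,S_j\big]\le\Big(1-\frac1{2u}\Big)^{-1/2}e^{S_j^2/(u-1/2)}. \tag{10}$$

In the same way, $\mathrm Ee^{S_i^2/u}\le(1-i/(2u))^{-1/2}$ for $u>i/2$.

Let $\gamma=1/10$ and $u_j=j-\frac14+\gamma J^{-\gamma}(j-1)^{1+\gamma}$. For fixed $j<J$ put

$$\rho=\gamma(j/J)^\gamma,\qquad v=j\big(1-(1-1/j)^{1+\gamma}\big),\qquad w=1-\frac v{2j}.$$

The numbers $u_{j+1}-\frac12$ and $u_j$ have difference $\frac12+\rho v$ and arithmetic mean $j(1+\rho w)$. From $(1-1/j)^\gamma\le1-\gamma/j$ we get $v\ge1+\gamma-\gamma/j$, and hence $v-w\ge\gamma$. Also $0\le w\le1$ and $\rho\le\gamma$. By the arithmetic-geometric mean inequality,

$$\frac1{u_j}-\frac1{u_{j+1}-\frac12}\ge\frac{1+2\rho v}{2j^2(1+\rho w)^2}\ge\frac1{2j^2}\Big(1+\frac{\rho\gamma}{(1+\gamma)^2}\Big)=\frac{1+\theta_j}{2j^2}.$$

Since $u_J\le1.1J$, we have $0.9J\delta_J^2\le S_J^2/u_J$. Apply (10) with $u=u_{j+1}$ for $j=J-1,\dots,i$. The expectation in the lemma is then at most

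$$\Big(1-\frac i{2u_i}\Big)^{-1/2}\prod_{j=i+1}^J\Big(1-\frac1{2u_j}\Big)^{-1/2}.$$

This is at most $C(J/i)^{1/4}$, because $u_j\ge j-1/4$. ∎

*Sensing times of the best band.* Fix $J$. For $0\le l\le\lceil\log_2J\rceil$ put

$$i_l=\lceil J2^{-l}\rceil,\qquad a_l=\frac{2^{0.4l}}{\sqrt{2J}}\le1,\qquad B_l=2i_l+D(a_l)+4(1+c)H(a_l).$$

Since $i_l\le2J2^{-l}\le a_l^{-2}\le H(a_l)$, we have $\mathrm E[B_l]\le C(1+c)H(a_l)$.

For each $l\ge1$, apply Lemma 1 to $(i_l,i_{l-1},a_l)$ and use

$$(\delta_j+a_l)^2\le(1+\theta_j)\delta_j^2+(1+1/\theta_j)a_l^2.$$

The range $i_l\le j<i_{l-1}$ has at most $i_l$ terms, each with $\theta_j\ge2^{-l/10}/121$. The terms involving $a_l^2$ therefore total at most $122\sum_l2^{-l/10}\le C$. Iterating, and using $t_1\le K\le B_l$, we obtain for every $c>0$

$$t_J\le4e^{C/c}\sum_lB_l\exp\Big\{\frac1c\sum_{j=i_l}^{J-1}(1+\theta_j)\delta_j^2\Big\}. \tag{11}$$

For $c\ge2$, independence and Lemma 2 give

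$$\mathrm E\big[t_Je^{0.9J\delta_J^2}\big]\le Cc\sum_l2^{l/4}H(a_l). \tag{12}$$

*Shortfall of the best index.* Let $\Lambda(a)$ be the sum of $\mu^*-I_{k^*}(t)$ over all $t>K$ for which this difference exceeds $a>0$. A slot $t\in(t_J,t_{J+1}]$ contributes only if $\delta_J>a$ and $t<t_Je^{\delta_J^2/c}$. There are at most $2t_J\delta_J^2/c$ such slots, and each contributes at most $\delta_J$. Moreover,

$$\delta^3\mathbf 1\{\delta>a\}\le CJ^{-3/2}e^{-Ja^2/2}e^{0.9J\delta^2}.$$

With $q_l=2^{0.4l}$, inequality (12) now gives

$$\mathrm E[\Lambda(a)]\le C\sum_k\sum_{l\ge0}2^{l/4}\sum_{J\ge1}J^{-3/2}e^{-Ja^2/2}\min\Big(\frac1{\Delta_k^2},\frac{2J}{q_l^2}\Big).$$

The inner sum is at most $C/(q_l\Delta_k)$, by splitting it at $J=q_l^2/\Delta_k^2$. It is also at most $C/(q_l^2a)$, by using the second entry of the minimum. Since $\sum_l2^{l/4}/q_l$ converges,

$$\mathrm E[\Lambda(a)]\le C\sum_k\frac1{\Delta_k+a}. \tag{13}$$

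*The regret.* Fix $a\in(0,1]$ and a positive nonincreasing function $s$. Initialization costs at most $K$. Bands with $\Delta_k<a$ cost at most $na$, and they cost nothing if $a=\Delta$. Every other sensing of a band $k$ falls into one of four classes.

1. It occurs at a time $t\le s(\Delta_k)$. At most $s(\max(a,\epsilon))$ such slots have gap above $\epsilon$, so their total cost is at most $as(a)+\int_a^1s$.
2. It has $I_k(t)<\mu^*-\Delta_k/2$. Since $I_{k^*}(t)\le I_k(t)$, the total cost is at most $2\Lambda(a/2)$.
3. It has $\bar x_k(t)>\mu_k+\Delta_k/4$. For each $k$, the expected number of these is at most $8/\Delta_k^2$.
4. It is in none of the above, so that $\ln(t/\tau_k(t))\ge\Delta_k^2/(16c)$. For each $k$, there are at most $1+16c\Delta_k^{-2}\ln^+(n/s(\Delta_k))$ of these.

Taking $a=\Delta$ and $s=H$ gives (5). For $n\ge K$, take $a=\sqrt{K/n}$ and $s(\epsilon)=K/\epsilon^2$. Since $\Delta_k^{-1}\ln(\Delta_k^2/a^2)\le1/a$, this gives (4). For $n<K$, (4) is trivial.

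*The limit.* Use the thresholds $\mu^*-\epsilon$ and $\mu_k+\epsilon$ in classes 2 and 3. Then $\mathrm E[M_k(n)]\le c\ln n/(\Delta_k-2\epsilon)^2+O(1)$ for every small $\epsilon>0$.

Conversely, apply Lemma 1 with $h=k$ and $i=1$. By the strong law, $\limsup_J(\ln t_J)/J\le(\Delta_k+a)^2/c$ almost surely, for each $a\in(0,1]$. Hence $\liminf_nM_k(n)/\ln n\ge c/\Delta_k^2$ almost surely, and Fatou's lemma completes the proof of Theorem 1. ∎

*Upper bound in Theorem 4.* Let $c<2$ and $a=\Delta/2$. The number of slots up to $n$ with $I_{k^*}(t)<\mu^*-a$ is at most

$$\sum_J\min(n,e^{1/c}t_J)\mathbf 1\{\delta_J>a\}\le2n^{1-c/2}\sum_Jt_J^{c/2}\mathbf 1\{\delta_J>a\}.$$

Raise (11) to the power $c/2$, using subadditivity and $B_l\ge1$. Lemma 2 then bounds the expectation of the $J$th summand by $CKJe^{-0.9Ja^2}$, which is summable. The remaining suboptimal sensings number $O(\ln n)$ in expectation, as in classes 3 and 4. ∎

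## APPENDIX B
## PROOF OF THEOREM 2

Rounds and tests begin at stopping times, at which (1) remains valid. Statements about a single round are conditional on its beginning. Every checkpoint is played, and each checkpoint after the first is reached by an update.

Put $\ell=\log_2n$ and $G=\sum_{k\ne k^*}1/\Delta_k$, so that $K\le2G$. We call a quantity *negligible* if it is at most a constant multiple of the right side of (8) and, on each fixed instance, is also bounded in $n$.

### A. One round

**Lemma 3.** *Let $Z_k=|y_k-\mu_k|/(N_k^{-1/2}+\sqrt{\Gamma/T})$. Then $\mathrm P(Z_k>2+3z)\le2e^{-z^2}$ for $z\ge0$.*

*Proof:* Put $N=T/p_k$ and $w=\max(1,\lceil\Gamma/p_k\rceil)$. Then $\sqrt{w/N}\le N_k^{-1/2}+\sqrt{\Gamma/T}$, so the claim is trivial if $w>N$.

Otherwise, divide the $N$ samples into at most $2N/w$ consecutive groups of size at most $w$. Let $S=N(y_k-\mu_k)$, and consider its Doob martingale at the ends of the groups. There it differs from the partial sum by at most $\sum_{j\ge1}\varphi(jp_k)\le\Gamma/p_k\le w$. Each increment therefore has conditional range at most $3w$.

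Also $|\mathrm ES|\le1+w\le2\sqrt{wN}$. The Azuma-Hoeffding inequality gives $\mathrm P(|S-\mathrm ES|>3z\sqrt{wN})\le2e^{-z^2}$. ∎

Put $W=\sqrt{\Gamma/T}\max_kZ_k$ and $Y_k=64^2(1+Z_k)^2e^{Z_k^2/20}$. Then $|y_k-\mu_k|\le Z_k/\sqrt{N_k}+W$. Integrating the tail in Lemma 3 gives

$$\|1+Z_k\|_3\le3+3\sqrt2,\qquad\|W\|_3\le C\sqrt{\Gamma\ln K/T},\qquad\|Y_k\|_2\le C. \tag{14}$$

Define $\lambda$ and $N_k'$ by (7) in every round, whether or not they are used. From (6), $v^2F(Z_k-v)\le Y_k$ for all $v>0$. Consequently

$$N_k'\le1+\frac{Y_k}{(\lambda-\mu_k-W)^2}\qquad\text{if }\lambda>\mu_k+W. \tag{15}$$

Let $a=\min(1,(\lambda-\mu^*-W)_+)$. If $a>0$, summing (15) gives $T/2\le\sum_kY_k(\Delta_k+a)^{-2}$. By (14),

$$\mathrm P(a>\epsilon)\le CH(\epsilon)^2/T^2,\qquad\mathrm E[a^3]\le C(K/T)^{3/2}. \tag{16}$$

Write $s=N_{k^*}^{-1/2}$, $s'=(N_{k^*}')^{-1/2}$ and $Z=Z_{k^*}$. Since $F((y_{k^*}-\lambda)/s)\le2^r$, the argument of $F$ is at most $4\sqrt r$. Thus

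$$\mu^*-\lambda\le W+4(1+Z)s\sqrt r. \tag{17}$$

If $a<1$, the same argument is at least $-Z-(2W+a)/s$. The left branch of $F$ then gives

$$s'\le\frac{1+Z}{64}\,s+W+a. \tag{18}$$

This also holds if $a=1$, because $s'\le1$.

### B. One test

Call a checkpoint *late* if $T\ge C_1(1+\Gamma)m^3$, and *early* otherwise. By Lemma 3 and $\varphi(L)\le\Gamma/L$, we can fix the absolute constant $C_1$ so that every test at a late checkpoint has

$$\varphi(L)\le\frac1{2m},\qquad\mathrm P\Big(|y_b-\mu_b|>\frac1{2m}\Big)\le\frac{2^{-m}}{100}. \tag{19}$$

Call $y_b$ *accurate* if $|y_b-\mu_b|\le1/(2m)$.

Early checkpoints have $r\le C\ln(2+\Gamma)$. Since $2^m\le2r^{0.35}$, we also have $m^32^m\sqrt r\le Cr$. Summing a geometric series gives

$$\sum_{r\text{ early}}2^{r+m}\sqrt r\le C(1+\Gamma)\ln(2+\Gamma), \tag{20}$$

which is negligible.

Consider a late test with $b\ne k^*$ and $y_b$ accurate. By (19), each test observation of $k^*$ has conditional mean at least $q$, given the start of the test and the earlier observations of $k^*$. The Chernoff bound, applied by successive conditioning, shows that $k^*$ is dismissed at any given frame with probability at most $e^{-\beta}$. A union bound and (19) yield

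$$\mathrm P(\text{jump})\le2^{-m}/50\qquad\text{at a late checkpoint with }b\ne k^*. \tag{21}$$

Next condition on the start of any late test, and suppose that $\mu_k+\frac1{2m}<z<q$. Band $k\ne b$ is dismissed once $i\ge\beta/d(z\|q)$ and its test mean is at most $z$. Sum the Azuma-Hoeffding bounds on the probabilities that this mean exceeds $z$. The expected number of test observations of $k$ is then at most

$$1+\frac\beta{d(z\|q)}+\frac1{2\big(z-\mu_k-\frac1{2m}\big)^2}. \tag{22}$$

### C. The budget of the best band

Let $\psi(v)=\min(v,v^3/\Delta^2)$. This function is nondecreasing and satisfies

$$\psi(\gamma v)\le\max(\gamma,\gamma^3)\psi(v),\qquad\psi(u+v)\le\psi(2u)+\psi(2v).$$

For $D>0$ we have

$$\sum_{3\le r\le\ell}2^r\psi\big(\sqrt{rD2^{-r}}\big)\le C\frac D\Delta\min\big\{\ell,\ln(e+D/\Delta^2)\big\}. \tag{23}$$

Indeed, the $r$th term equals $(rD/\Delta)\min(\omega_r^{1/2},\omega_r^{-1/2})$, where $\omega_r=2^r\Delta^2/(rD)$. We have $\omega_{r+1}\ge\frac32\omega_r$, and $\omega_r\ge1$ for some $r\le C\ln(e+D/\Delta^2)$.

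**Lemma 4.** *With sums taken over the played rounds with $r\le\ell$, both of the following are negligible:*

$$V=\mathrm E\sum2^r\big[\psi(W\sqrt r)+\psi(a\sqrt r)\big],\qquad U=\mathrm E\sum2^r\psi(s\sqrt r).$$

*Proof:* We have $\mathrm E\psi(W\sqrt r)\le\psi(\|W\|_3\sqrt r)$. The terms with $W$ are therefore negligible, by (14) and by (23) with $D=\Gamma\ln K$. They vanish if $\Gamma=0$.

By (16), $\mathrm E\sum2^r\mathbf 1\{a>\epsilon\}\le\sum_r2^r\min(1,CH(\epsilon)^24^{-r})\le CH(\epsilon)$. Since $\psi'(v)\le3\min(1,v^2/\Delta^2)$, the terms with $a$ total at most

$$C\int_0^\infty\min(1,v^2/\Delta^2)\,H(v/\sqrt\ell)\,dv\le C\big(\sqrt\ell\,G+\ell/\Delta\big)\le C\ell G.$$

They are bounded in $n$ by the second part of (16). Hence $V$ is negligible.

For $U$, the first round contributes at most $8K\sqrt{\min(r_0,\ell)}$, which is negligible. Every other round is created from a played round $r\le\ell$ in one of four ways.

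1. *An update.* Put $\gamma=2\sqrt{4/3}\,(1+Z)/64$. By (14), $\|\gamma\|_3<0.27$, so $2\mathrm E[\gamma+\gamma^3]<0.6$. By (18) and $r+1\le4r/3$, the expected contribution is at most $0.6\cdot2^r\psi(s\sqrt r)$ plus $C$ times the $r$th term of $V$.
2. *A jump from a late checkpoint with $b\ne k^*$.* The value of $s$ is unchanged, and $r+m\le2r$. By (21), the expected contribution is at most $0.06\cdot2^r\psi(s\sqrt r)$.
3. *A jump from an early checkpoint.* Since $s\le1$, these contributions are negligible by (20).
4. *A jump with $b=k^*$.* The new budget of $k^*$ is at least a quarter of the new length. These contributions are negligible by (23) with $D=4$.

Thus $U$ is at most $0.66U$ plus a negligible quantity. Since $U$ is finite, it is negligible. ∎

### D. The finite-time bound

The cost of a set of slots is the sum of the gaps of the bands sensed in them. Apart from the first round, any round or test begun by time $n$ follows a completed round with $r\le\ell$. Let $\nu\le\ell$ be the number of played rounds with such labels.

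*Rounds created by an update.* Put $v=\max(4W,2(\mu^*-\lambda))$. By (15), a suboptimal band with $\Delta_k\ge v$ has $N_k'\le1+16Y_k/\Delta_k^2$. These bands cost at most $CG$ in expectation in the new round.

Other suboptimal bands exist only if $v>\Delta$, and then they cost at most $2Tv=2T\psi(v)$. By (17), $v\le4W+8(1+Z)s\sqrt r$. By (14), the expected sum of these costs over all rounds is at most $C(U+V)$.

The first round costs at most $8K$. Hence the first round and the rounds created by updates cost at most $CG\,\mathrm E[\nu]$ plus a negligible quantity. This includes the full cost of every checkpoint round with $r\le\ell$.

*Jumps and tests.* A checkpoint round followed by a test costs at least $\sum_k\Delta_kN_k\ge T\Delta_b/4$. At a late checkpoint, each of the following is at most a constant times that cost:

- the cost of the bands $k\ne b$ in the round after a jump, since their budgets are unchanged;
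- the expected cost of $b$ in that round, which is at most $T\Delta_b/50$ by (21);
- the cost of the test slots spent on bands with $\Delta_k\le2\Delta_b$, which is at most $4T\Delta_b$.

Tests and jumps at early checkpoints have negligible total cost by (20). Let $\Theta_r$ be the cost of the test observations at checkpoint $r$ on bands with $\Delta_k>2\Delta_b$. We have shown that

$$\mathrm E[R(n)]\le CG\,\mathrm E[\nu]+\sum_{r\le\ell,\ r\text{ late}}\mathrm E[\Theta_r]+\text{negligible}. \tag{24}$$

Consider one band counted in $\Theta_r$. If $\Delta_k<16/m$, it costs at most $m^2\Delta_k\le256/\Delta_k$. An inaccurate $y_b$ contributes at most $m^22^{-m}/100\le1$ in expectation.

In the remaining case, $q\ge\mu_k+13\Delta_k/32$. Take $z=\mu_k+\Delta_k/8$ in (22). Pinsker's inequality and $\beta\le Cm$ bound the expected cost by $Cm/\Delta_k$.

Thus $\mathrm E[\Theta_r]\le CmG$. The values $m(r)$ over the checkpoints $r\le\ell$ sum to at most $\ell+m(\ell)$. Substituting in (24) proves (8).

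### E. The asymptotic constant

Fix an instance and let $r\to\infty$ through the checkpoints. Eventually they are late and satisfy $T\ge Km^2$.

The bound on checkpoint rounds in part D, applied with $\ell=r$, shows that round $r$ has expected cost $O(r)$. If $N_{k^*}\le T/4$, that round costs at least $\Delta T/4$. Hence the test is run with $b=k^*$, except with probability $O(r2^{-r})$. By (19), $y_b$ is then accurate, except with probability at most $2^{-m}$.

The exceptional events contribute $o(1)$ to the expected number of test observations of each band. Fix $0<\epsilon<\Delta/2$ and take $z=\mu_k+\epsilon$ in (22). The expected number of test observations of band $k\ne k^*$ is at most

$$(1+o(1))\,\frac{m\ln2}{d(\mu_k+\epsilon\|\mu^*-\epsilon)}. \tag{25}$$

A band that is not dismissed is observed $m^2$ times. By Markov's inequality, the probability of no jump is $O(1/m)$. A checkpoint accounts for two played rounds if there is a jump, and for $m+1$ otherwise. It therefore accounts for $O(1)$ rounds in expectation. There are $o(\ell)$ checkpoints up to $\ell$, so $\mathrm E[\nu]=o(\ln n)$.

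Finally, the sum of $m\ln2$ over these checkpoints is at most $(1+o(1))\ln n$. Substituting (25) in (24) and letting $\epsilon\to0$ proves (9). ∎
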